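# Batch Policy Learning under Constraints without Evaluation Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a batch of exploratory data, a near-optimal policy can be learned with any function class of bounded capacity that is closed under the Bellman optimality operator. Once constraints are added, existing guarantees for general classes ask for more: closure under evaluation operators, the value functions of all policies, or a model of density ratios. We show that none of these is needed. If a class of pseudo-dimension $d$ is closed under the optimality operators of the Lagrangian costs, then $\widetilde O(\beta H^4d/\epsilon^2)$ transitions give a policy that is $\epsilon$-optimal and $\epsilon$-feasible. Here $H$ is the effective horizon and $\beta$ is the concentration coefficient. The bound needs no Slater condition, is logarithmic in the number of constraints, and matches the unconstrained lower bound in $H$ and $\epsilon$. The method certifies constraints by testing difference quotients of value functions in the Lagrange multiplier. We also show that constraints make misspecification more expensive: with one constraint, inherent Bellman error $\xi$ costs $\Theta(\sqrt\xi)$.

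## 1. Introduction

We consider learning a policy from logged transitions when one cost is to be minimized and $m$ others must stay within given budgets. Le, Voloshin and Yue (2019) gave the first guarantee for this problem with general function approximation. Their algorithm optimizes a Lagrangian by Fitted Q Iteration (FQI; Ernst et al., 2005). It then estimates the constraint values of the resulting policy by Fitted Q Evaluation (FQE) and updates the multipliers.

Their end-to-end result, Theorem 4.4, accordingly needs two closure properties. The function class must be closed under the Bellman optimality operator, and also under the evaluation operator of every policy that the algorithm produces. We call these *optimality completeness* and *evaluation completeness*.

Without constraints, the first property suffices. With constraints, later work has changed the assumptions but, for general classes, has always kept some means of evaluating policies, as the table shows.

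| Work | Representation assumed | Coverage |
|---|---|---|
| Le et al. (2019) | optimality and evaluation completeness | all policies |
| Hong et al. (2024) | $Q^\pi$ for all $\pi$, and a density ratio | all policies |
| Wei et al. (2024); Ko et al. (2025) | $Q^\pi$ for all $\pi$, and a density ratio | one policy |
| Zhang et al. (2024) | a density ratio and an auxiliary class; known data distribution | one policy |
| This paper | optimality completeness | all policies |

The difficulty is that two policies with the same Lagrangian value may spend the budgets very differently. This raises a question: *can constrained policies be learned under the assumptions, and at the rate, of unconstrained batch learning?*

We show that they can. A constraint value is a derivative of the optimal Lagrangian value with respect to a multiplier. Taking the difference of two separate estimates at distance $h$ multiplies the statistical error by $1/h$. We instead test the Bellman equation of the difference quotient itself. The quotient stays bounded as $h\to0$, so $h$ enters only through a covering number, as $\log(1/h)$.

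Our contributions are as follows.

- We remove evaluation completeness from the theorem of Le et al. With multipliers bounded by $B$, we also reduce the objective error from $\widetilde O(B^3H^5\sqrt{\beta d/n})$ to $\widetilde O(H^2\sqrt{\beta d/n})$ (Theorem 4.4). The dependence on $H$ and $n$ is optimal up to logarithms.
- The main algorithm solves a minimax problem in each round, so we give two iterative alternatives. For one constraint, least squares over pairs of functions attains the same rate. For any $m$, ordinary FQI alone attains a slower polynomial rate.
- We show that under our assumptions, evaluating a Lagrangian-optimal policy can be impossible with any sample size independent of the state space (Theorem 5.1). We also determine the cost of misspecification for one constraint (Theorem 5.2).

## 2. Problem Formulation

Let $\mathrm X$ be a state space, $\mathrm A$ a finite action space and $p$ an unknown transition kernel. Let $\chi$ be a known initial distribution, $\gamma\in(0,1)$ the discount factor, and $H=1/(1-\gamma)$. The primary cost $g_0$ and the constraint costs $g_1,\dots,g_m$, with $m\ge1$, map $\mathrm X\times\mathrm A$ to $[0,1]$. Policies may be randomized and history dependent. Put
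$$J_i(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tg_i(x_t,a_t),\qquad C=J_0,\qquad G=(J_1,\dots,J_m).$$
A mixture of policies is executed by drawing one component and following it throughout, so $J=(J_0,\dots,J_m)$ is linear in mixtures. We write $f_{\min}(x)=\min_af(x,a)$ and $(Pv)(x,a)=\int v(x')\,p(dx'|x,a)$.

### 2.1 Batch Policy Learning under Constraints

The dataset consists of $n$ independent transitions $(x_j,a_j,x_j')$ together with their costs, where $(x_j,a_j)\sim\mu$ and $x'_j\sim p(\cdot|x_j,a_j)$. The distribution $\mu$ is unknown, and $\|\cdot\|_\mu$ denotes the $L_2(\mu)$ norm. Given $\tau\in[0,H]^m$, the goal is to solve
$$C^*=\inf\{C(\pi):G(\pi)\le\tau\}.\tag{OPT}$$
We assume that (OPT) is feasible. It has *Slater margin* $\zeta>0$ if $G(\pi)\le\tau-\zeta$ for some policy. Scalars are added to vectors coordinatewise.

### 2.2 Weighted Costs and Function Classes

For $\lambda\in\mathbb R_+^{m+1}$ and $g=(g_0,\dots,g_m)$, define
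$$\mathbb T_\lambda f=\lambda^\top g+\gamma Pf_{\min}.$$
Let $Q^*_\lambda$ be its fixed point, $\pi_\lambda$ an optimal policy for the cost $\lambda^\top g$, and
$$W(\lambda)=\min_\pi\lambda^\top J(\pi)=\mathbb E_\chi (Q^*_\lambda)_{\min}.$$

Fix a multiplier bound $B\ge1$. The learner has a nonempty class $\mathrm F$ of functions $\mathrm X\times\mathrm A\to[0,(1+B)H]$, of pseudo-dimension at most $d$, where $d\ge1$. This class models the weights $\lambda=(1,\theta)$ with $\|\theta\|_1\le B$. Other weights are handled by rescaling:
$$\Lambda=\Big\{\lambda\in\mathbb R_+^{m+1}:\ \sum_{i\ge1}\lambda_i\le B\lambda_0,\ \|\lambda\|_1\le2\Big\},\qquad \mathrm F_\lambda=\{\lambda_0f:f\in\mathrm F\}.$$

Let $\mathcal U$ consist of the functions $sf+s'f'$ of sup norm at most $2H$, where $f,f'\in\mathrm F$ and $|s|,|s'|\le2(m+1)n^2$. Define $\mathcal V$ in the same way from $sf_{\min}+s'f'_{\min}$. For a cost $\ell$ and a function $v$ on $\mathrm X$, the empirical regression loss is
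$$L_{\ell,v}(u)=\frac1n\sum_{j=1}^n\big(u(x_j,a_j)-\ell(x_j,a_j)-\gamma v(x'_j)\big)^2.$$
As usual, we assume that suprema are measurable and that the minima requested by the algorithms are attained.

## 3. Proposed Approach

### 3.1 Meta-Algorithm

We retain the Lagrangian game of Agarwal et al. (2018) and Le et al. (2019). The policy player now supplies a policy together with upper estimates of its costs.

**Definition 3.1.** Let $\lambda\in\Lambda$ with $\|\lambda\|_1=1$. An *$(\alpha,\sigma)$-certified response* to $\lambda$ is a policy $\pi$ and a vector $U\in[-2H,2H]^{m+1}$ such that
$$J(\pi)\le U+\alpha\quad\text{(soundness)},\qquad \lambda^\top U\le W(\lambda)+\sigma\quad\text{(tightness)}.$$

**Algorithm 1 (Meta-algorithm).** The inputs are $\tau$, $B$, a slack $\sigma$ and an accuracy $\omega>0$.

1. Set $T=\lceil18B^2H^2\log(m+1)/\omega^2\rceil$. Let $w_1$ be uniform on $\{0,\dots,m\}$.
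2. For $t=1,\dots,T$:
   - Set $\theta_t=B(w_{t,1},\dots,w_{t,m})$.
   - Obtain a certified response $(\pi_t,U_t)$ to $(1,\theta_t)/(1+\|\theta_t\|_1)$.
   - Set $z_{t,0}=0$, and $z_{t,i}=U_{t,i}-\tau_i-\sigma$ for $i\ge1$.
   - Update $w_{t+1,i}\propto w_{t,i}\exp\big(\frac{z_{t,i}}{6H}\sqrt{8\log(m+1)/T}\big)$.
3. Return the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_T$.

Relaxing each budget by $\sigma$ keeps the error of the responses from being multiplied by $B$.

### 3.2 The Main Algorithm

Let $e_0,\dots,e_m$ be the coordinate vectors. The quotient $(Q^*_\lambda-Q^*_{\lambda-he_i})/h$ lies in $[0,H]$. It bounds from above the $i$th cost of *every* policy that is greedy for $Q^*_\lambda$. Algorithm 2 searches for functions whose quotients behave in this way on the data.

**Algorithm 2 (Secant certification).** The inputs are $\lambda$, a step $h$ and a threshold $\Gamma$.

1. A *candidate* consists of a weight $\lambda'$ with $\lambda',\lambda'-he_0,\dots,\lambda'-he_m\in\Lambda$, and functions $f\in\mathrm F_{\lambda'}$ and $f^i\in\mathrm F_{\lambda'-he_i}$ for $0\le i\le m$. Set
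$$u_i=\frac{f-f^i}{h},\qquad v_i=\frac{f_{\min}-f^i_{\min}}{h},\qquad U_i=\mathbb E_\chi v_i.$$
2. Accept the candidate if, for every $i$,
$$\|u_i\|_\infty\le2H\qquad\text{and}\qquad L_{g_i,v_i}(u_i)\le\inf_{u\in\mathcal U}L_{g_i,v_i}(u)+\Gamma.$$
3. Choose an accepted candidate minimizing $\lambda^\top U$. Return $U$ and a greedy policy of $f$.

**Why the test works.** The regression function in Step 2 is
$$g_i+\gamma Pv_i=(\mathbb T_{\lambda'}f-\mathbb T_{\lambda'-he_i}f^i)/h.\tag{1}$$
Only optimality operators appear on the right, so optimality completeness makes the regression well specified.

**Ties.** Near a kink of $W$, different coordinates of $U$ may describe different optimal policies. The certificate is then sound but loose. Step 3 handles this by searching over $\lambda'$, since some small perturbation of $\lambda$ has a tight certificate.

Subtracting the best achievable loss in Step 2 follows Antos et al. (2008) and Chen and Jiang (2019). Optimizing over the functions that pass such a test follows Xie et al. (2021). Appendix E describes the two iterative alternatives to Algorithm 2, *Paired FQI* and *Perturbed FQI*.

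## 4. Theoretical Analysis

### 4.1 Convergence Guarantee

**Proposition 4.1.** Suppose that every response in Algorithm 1 is $(\alpha,\sigma)$-certified, and let $\epsilon\ge\alpha+\sigma+\omega$. Then
$$C(\widehat\pi)\le C^*+\epsilon,\qquad G(\widehat\pi)\le\tau+2\epsilon+H/B.\tag{2}$$
If (OPT) has Slater margin $\zeta$ and $B\ge2H/\zeta$, then also
$$G(\widehat\pi)\le\tau+4\epsilon.\tag{3}$$
(Proof in Appendix A.)

### 4.2 Generalization Guarantee of the Subroutines

**Assumption 1 (Concentration coefficient).** Let $\nu_t^\pi$ be the law of $(x_t,a_t)$ under $\pi$, and let $\beta(t)=\sup_\pi\|d\nu^\pi_t/d\mu\|_\infty$. We assume that
$$\beta=(1-\gamma)\sum_{t\ge0}\gamma^t\beta(t)<\infty.$$

Note that $\beta\ge1$. Le et al. use the average with weights $(1-\gamma)^2(t+1)\gamma^t$. Our coefficient is at most $H$ times theirs, and both are at most $\sup_t\beta(t)$.

**Assumption 2 (Optimality completeness).** For every $f\in\mathrm F$ and $\theta\in\mathbb R^m_+$ with $\|\theta\|_1\le B$, some $f'\in\mathrm F$ satisfies $\|f'-\mathbb T_{(1,\theta)}f\|_\infty\le\xi$.

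The main case is $\xi=0$. It is the first half of Assumption 2 of Le et al., for the costs that their algorithm may pass to FQI. We drop the second half.

For a sufficiently large absolute constant $c_0$, define
$$\eta=c_0H\sqrt{\frac{d\log(2nmB|\mathrm A|)+\log(1/\delta)}{n}},\qquad \kappa=\max\Big\{\frac1n,\ \big((m+1)H\xi\big)^{1/3}\Big\}.$$

**Theorem 4.2 (Secant certification).** Let Assumptions 1 and 2 hold, and let $\kappa\le1/8$. Take $h=\kappa^2/(m+1)$ and $\Gamma=2\eta^2+384\kappa^2$. With probability at least $1-\delta$, simultaneously for all inputs $\lambda$, Algorithm 2 returns an $(\alpha,\sigma)$-certified response with
$$\alpha=H\sqrt\beta\,(3\eta+29\kappa),\qquad \sigma=13H\kappa.$$
(Proof in Appendix D.)

**Theorem 4.3 (Iterative subroutines).** Let Assumptions 1 and 2 hold, with $\beta$ known. In each case below, for a suitable $\sigma$, the conclusions of Proposition 4.1 hold with probability at least $1-2\delta$.

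(a) If $m=1$, Algorithm 1 with Paired FQI achieves $\epsilon=O\big(H\sqrt\beta\,(\eta+\sqrt{H\xi})\big)+\omega$.

(b) If $\xi=0$, Algorithm 1 with Perturbed FQI achieves $\epsilon=O\big(H(mB\sqrt\beta\,\eta)^{1/3}\big)+\omega$. Its only optimization steps are polynomially many least-squares fits over $\mathrm F$.

(Proof in Appendix E.)

### 4.3 End-to-End Generalization Guarantee

**Theorem 4.4 (Main theorem).** Let Assumptions 1 and 2 hold. Run Algorithm 1 with Algorithm 2, using the parameters of Theorem 4.2, and put
$$\epsilon=H\sqrt\beta\,(3\eta+42\kappa)+\omega.$$
With probability at least $1-\delta$, simultaneously for all feasible $\tau$,
$$C(\widehat\pi)\le C^*+\epsilon,\qquad G(\widehat\pi)\le\tau+2\epsilon+H/B.$$
If there is a Slater margin $\zeta\ge2H/B$, then also $G(\widehat\pi)\le\tau+4\epsilon$. In particular, for $\xi=0$ and $\omega=H/\sqrt n$,
$$\epsilon=O\left(H^2\sqrt{\frac{\beta\,\big(d\log(2nmB|\mathrm A|)+\log(1/\delta)\big)}{n}}\right).$$
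(Proof in Appendix B.)

The algorithm does not need to know $\beta$ or $\mu$. Suppose that Assumption 2 holds with $\xi=0$ and $B=H/\epsilon$. Then, with no Slater condition, both errors are $O(\epsilon)$ once
$$n=\widetilde O\big(\beta H^4(d+\log(1/\delta))/\epsilon^2\big).$$

**Comparison with earlier bounds.** In our normalization, Theorem 4.4 of Le et al. gives objective error of order $B^3H^5\sqrt{\beta d/n}$. Its constraint bound contains a term of order at least $H/B$, so balancing $B$ gives at best $n^{-1/8}$. Hong et al. (2024) obtain $n^{-1/2}$ with an inverse Slater margin in the error, and $n^{-1/4}$ without Slater's condition. Theorem 4.4 has rate $n^{-1/2}$ in both cases, and $B$ appears in the statistical error only inside a logarithm.

**Optimality.** Xi and Xie (2026, Theorem 2) consider unconstrained problems with $\gamma\ge1/2$, a complete class of two functions and $\sup_t\beta(t)\le6$. For $\epsilon/H$ and $\delta$ below absolute constants, they show that finding an $\epsilon$-optimal policy with probability $1-\delta$ requires $\Omega(H^4\log(1/\delta)/\epsilon^2)$ samples. Adding the constraint cost $g_1=0$ makes these instances of our problem. Our dependence on $H$, $\epsilon$ and $\delta$ is therefore optimal up to logarithms.

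## 5. Lower Bounds

Both results use families with $\gamma=1/2$, $m=1$, two actions, $d\le8$ and $\beta\le16$, for any $B\ge1$. Within a family, $\mathrm F$, $\mu$, $\chi$ and the costs are fixed and known. The proofs are in Appendix F.

The first result shows that Theorem 4.4 applies where policies cannot in general be evaluated.

**Theorem 5.1 (Evaluation can be impossible).** For every $n$ and all sufficiently large even $N$, there is such a family with $N+5$ states and $\xi=0$ that has the following properties.

(a) A fixed policy $\pi$ is optimal for $g_0+g_1/2$ in every instance. Yet every estimator of $G(\pi)$ has expected absolute error at least $1/13$ on some instance.

(b) Fix any stationary policy. A class that contains $\mathrm F$ and is closed under the evaluation operator of that policy in every instance has pseudo-dimension at least $N/2$.

(c) A class that contains, for each instance, the occupancy density ratio of some policy has at least $\binom N{N/2}$ elements.

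The earlier guarantees in the table therefore grow with $N$ on this family, while Theorem 4.4 does not.

**Theorem 5.2 (Cost of misspecification).** For every $\xi\in(0,1/5000]$ and every $n$, there is such a family that satisfies Assumption 2, has Slater margin $1/12$, and has the following property. Every learner has, on some instance,
$$\mathbb E\max\{C(\widehat\pi)-C^*,\ G(\widehat\pi)-\tau\}\ge\sqrt\xi/200.$$

The exponent of $\xi$ in Theorem 4.3(a) is thus sharp. Without constraints, FQI loses only $O(\xi)$ (Le et al., 2019, Theorem 4.3).

## 6. Other Related Work

**Constrained batch learning.** Constrained MDPs are treated by Altman (1999). Batch guarantees are known for tabular models (Chen et al., 2022) and linear MDPs (Hong and Tewari, 2024), where evaluation completeness is automatic. Ko et al. (2025) show that realizing the optimal value functions of all Lagrangian costs does not exclude spurious saddle points in their formulation. They adopt all-policy realizability for that reason.

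**Partial coverage.** The single-policy results in the table assume less coverage than we do, under different representation conditions. That relaxation is not available under optimality completeness alone: Liu et al. (2026) rule it out for finite-horizon problems even without constraints.

**Differentiating Bellman backups.** The closest idea to ours is due to Golowich and Moitra (2024). For unconstrained problems with linear classes, they differentiate a smoothed optimality backup to show that the class is closed under evaluation of perturbed linear policies. Theorem 5.1(b) shows that no such closure holds for general classes. They also prove a $\sqrt\xi$ lower bound, under partial coverage. Theorem 5.2 holds with all policies covered.

## 7. Discussion

Under optimality completeness and all-policy coverage, constraints add only logarithmic factors to the standard sample bound for batch learning. Two questions remain open for $m\ge2$. We do not know whether least-squares calls alone can attain the rate $n^{-1/2}$, and we make no claim that Algorithm 2 is computationally efficient. The best exponent of $\xi$ is also unknown; our results place it between $1/3$ and $1/2$.

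## A. Convergence Proof

*Proof of Proposition 4.1.* All values lie in $[0,H]$, so we may assume $\sigma\le H$. Then $z_{t,i}\in[-4H,2H]$.

For gains in $[0,1]$, exponential weights over $m+1$ experts with step $\sqrt{8\log(m+1)/T}$ has regret at most $\sqrt{T\log(m+1)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Rescaling and using our choice of $T$ gives
$$B\max_{0\le i\le m}\frac1T\sum_tz_{t,i}\le\frac BT\sum_tw_t^\top z_t+\omega.$$

Feasibility implies $W((1,\theta_t))\le C^*+\theta_t^\top\tau$. Multiplying the tightness inequality by $1+\|\theta_t\|_1$ therefore gives
$$U_{t,0}+Bw_t^\top z_t\le C^*+\sigma.$$
Let $b=\max_i(G_i(\widehat\pi)-\tau_i)$. Averaging over $t$ and using soundness, we obtain
$$C(\widehat\pi)+B(b-\alpha-\sigma)_+\le C^*+\epsilon.\tag{4}$$
Since $C^*-C(\widehat\pi)\le H$ and $B\ge1$, this proves (2).

For (3), assume $b>0$. Mix $\widehat\pi$ with the Slater policy, giving the latter weight $b/(b+\zeta)$. This mixture is feasible, so
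$$C^*\le C(\widehat\pi)+Hb/\zeta\le C(\widehat\pi)+Bb/2.$$
Now (4) gives $B(b-\epsilon)\le\epsilon+Bb/2$, and hence $b\le4\epsilon$. ∎

## B. End-to-End Generalization Analysis

*Proof of Theorem 4.4.* If $\kappa>1/8$, then $\epsilon>H$ and any policy may be returned. Otherwise, on the event of Theorem 4.2, all responses are certified. Since $\beta\ge1$, we have $\alpha+\sigma\le H\sqrt\beta(3\eta+42\kappa)$. The event does not depend on $\tau$, so Proposition 4.1 applies to all feasible $\tau$ at once. For the last claim, $\xi=0$ gives $\kappa=1/n$. ∎

## C. Preliminaries to the Analysis of the Subroutines

### C.1 Uniform regression bound

**Lemma C.1.** With probability at least $1-\delta$, both of the following hold.

(a) For all $\ell\in\{g_0,\dots,g_m\}$, $u\in\mathcal U$ and $v\in\mathcal V$, with $y=\ell+\gamma Pv$,
$$\tfrac12\|u-y\|_\mu^2-\eta^2\le L_{\ell,v}(u)-L_{\ell,v}(y)\le\tfrac32\|u-y\|_\mu^2+\eta^2.\tag{5}$$

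(b) If $\xi=0$, then (5) holds with $B\eta$ in place of $\eta$ for all $u\in\mathrm F$, all $v=f_{\min}$ with $f\in\mathrm F$, and all $\ell=(1,\theta)^\top g$ with $\theta\ge0$ and $\|\theta\|_1\le B$.

*Proof.* Let $R=2H$ in (a) and $R=2BH$ in (b). The functions $u,v,y$ are bounded by $R$. The loss difference in (5) is the empirical mean $\mathbb E_n\phi$ of
$$\phi(x,a,x')=(u-y)^2(x,a)-2\gamma\,(u-y)(x,a)\,\big(v(x')-Pv(x,a)\big).$$
With $b=36R^2$, we have $|\phi|\le b$, $\mathbb E\phi=\|u-y\|_\mu^2$ and $\mathbb E\phi^2\le b\,\mathbb E\phi$. Let $\Psi$ consist of all the functions $\phi$, $-\phi$ and $\phi^2/b$.

**Step 1: Covering.** Haussler (1995, Corollary 3) shows that, under every probability measure, a $[0,M]$-valued class of pseudo-dimension at most $d$ has an $L_1$ cover of radius $t\le M$ and size at most $e(d+1)(2eM/t)^d$. We combine this with three observations.

- We have $|f_{\min}-f'_{\min}|\le\sum_a|f-f'|(\cdot,a)$. So a cover of $\mathrm F$ of radius $t/|\mathrm A|$ under $\nu\times\mathrm{Unif}(\mathrm A)$ covers the minima at radius $t$ under $\nu$.
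- Two such covers and a grid for $(s,s')$ give covers of $\mathcal U$ and $\mathcal V$. The radius is multiplied by $O(mn^2)$, and the centers can be moved into the class by doubling it.
- We have $\|Pv-Pv'\|_{L_1(\nu)}\le\|v-v'\|_{L_1(\nu P)}$, which gives covers of the functions $Pv$.

In (a), $y$ is determined by $Pv$ and one of $m+1$ costs. In (b), $y\in\mathrm F$. Every member of $\Psi$ is $O(R)$-Lipschitz in each of $u$, $y$, $v(x')$ and $Pv$. Hence, under every probability measure, $\Psi$ has an $L_1$ cover of radius $b/n$ and size at most $\mathcal N$, where
$$\log\mathcal N=O(d\log(2nmB|\mathrm A|)).$$

**Step 2: Deviation.** We use offset symmetrization, as in Liang et al. (2015). Put $k=1/(8b)$ and
$$Z=\sup_{\psi\in\Psi}\big[(\mathbb E_n-\mathbb E)\psi-k(\mathbb E_n+\mathbb E)\psi^2\big].$$
Let $\psi_j$ and $\psi_j'$ be the values of $\psi$ on the sample and on an independent copy. Let $\varsigma_j$ be independent uniform signs. Jensen's inequality and symmetry give
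$$\mathbb Ee^{knZ}\le\mathbb E\sup_\psi\exp\Big(k\sum_j\big[\varsigma_j(\psi_j-\psi'_j)-k(\psi_j^2+\psi_j'^2)\big]\Big).$$
For fixed $\psi$, the expectation of the exponential over the signs is at most 1. Passing to a cover on the $2n$ points changes the exponent by at most $2kb(1+2kb)<1$. Thus $\mathbb Ee^{knZ}\le e\mathcal N$. With probability at least $1-\delta/2$,
$$Z\le z_0:=8b\log(2e\mathcal N/\delta)/n.$$

Apply this first to $\psi=\phi^2/b$, for which $\psi^2\le b\psi$. It gives $\mathbb E_n\psi\le2\mathbb E\psi+2z_0$. Applying it next to $\pm\phi$ gives
$$|(\mathbb E_n-\mathbb E)\phi|\le\tfrac38\mathbb E\phi^2/b+2z_0\le\tfrac12\mathbb E\phi+2z_0.$$
For large $c_0$, the term $2z_0$ is at most $\eta^2$ in (a) and at most $B^2\eta^2$ in (b). A union bound over the two parts finishes the proof. ∎

### C.2 Error propagation

The next lemma is the standard telescoping argument; see Xie and Jiang (2020).

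**Lemma C.2.** Let $\ell$ be a cost with values in $[0,2]$, and let $J_\ell(\pi)$ be its discounted value. Suppose that bounded functions $q^k$ and $v^k$ satisfy $\|q^k-\ell-\gamma Pv^{k-1}\|_\mu\le\epsilon_0$ for $1\le k\le K$. Then, for every policy $\pi$,
$$\Big|J_\ell(\pi)-\mathbb E_\chi v^K-\sum_{t<K}\gamma^t\,\mathbb E_\pi\big[q^{K-t}(x_t,a_t)-v^{K-t}(x_t)\big]\Big|\le H\sqrt\beta\,\epsilon_0+\gamma^K(2H+\|v^0\|_\infty).$$

*Proof.* Replace each $q^k$ by $\ell+\gamma Pv^{k-1}$. By the Cauchy–Schwarz and Jensen inequalities, this changes the sum by at most
$$\sum_t\gamma^t\sqrt{\beta(t)}\,\epsilon_0\le H\sqrt\beta\,\epsilon_0.$$
The new sum telescopes to
$$\sum_{t<K}\gamma^t\mathbb E_\pi\ell(x_t,a_t)+\gamma^K\mathbb E_\pi v^0(x_K)-\mathbb E_\chi v^K.$$
The omitted costs total at most $2H\gamma^K$. ∎

### C.3 Existence of tight secants

Define
$$S_i(\lambda')=\frac{W(\lambda')-W(\lambda'-he_i)}h\in[0,H].$$
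The proof below uses the shifted-box argument of Kalai and Vempala (2005).

**Lemma C.3.** Take any $\kappa\in(0,1/4]$, and set $h=\kappa^2/(m+1)$ and $r=\kappa/(m+1)$. Let $\lambda\in\Lambda$ have $\|\lambda\|_1=1$. Draw independently
$$z_0\sim\mathrm{Unif}[(2m+1)r,(2m+2)r],\qquad z_i\sim\mathrm{Unif}[r,2r]\quad(i\ge1),$$
and put $\lambda'=\lambda+z$. Then $\lambda'$ and all $\lambda'-he_i$ lie in $\Lambda$. Moreover,
$$\lambda^\top S(\lambda')\ge W(\lambda),\qquad \mathbb E\,\lambda^\top S(\lambda')\le W(\lambda)+5H\kappa.$$

*Proof.* We have $h\le r$, $\|z\|_1\le4\kappa\le1$ and $\sum_{i\ge1}z_i\le2mr\le B(z_0-h)$. These give membership in $\Lambda$.

Use $\pi_{\lambda'}$ as a competitor at the weights $\lambda'\pm he_i$. This gives
$$S_i(\lambda'+he_i)\le J_i(\pi_{\lambda'})\le S_i(\lambda').$$
The right inequality proves the lower bound. The left inequality gives
$$\sum_i\lambda_iS_i(\lambda'+he_i)\le\lambda'^\top J(\pi_{\lambda'})=W(\lambda')\le W(\lambda)+4H\kappa.$$
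The laws of $\lambda'$ and $\lambda'+he_i$ are at total variation distance $h/r=\kappa$. Hence $\mathbb ES_i(\lambda')\le\mathbb ES_i(\lambda'+he_i)+H\kappa$. Sum with weights $\lambda_i$ to finish. ∎

## D. Generalization Analysis of Secant Certification

*Proof of Theorem 4.2.* Increase $\xi$ if necessary so that $\xi=\kappa^3/((m+1)H)>0$. This changes no parameter of the algorithm, and it gives $\xi/h=\kappa/H$. Work on the event of Lemma C.1.

By homogeneity, Assumption 2 has two consequences for each $\lambda\in\Lambda$. Both are in the sup norm.

(i) If $f\in\mathrm F_\lambda$, then $\mathbb T_\lambda f$ is within $\lambda_0\xi\le2\xi$ of a member of $\mathrm F_\lambda$.

(ii) $Q^*_\lambda$ is within $4H\xi$ of a member of $\mathrm F_\lambda$. Indeed, iterating (i) produces functions whose distance to $Q^*_\lambda$ has limit superior at most $2H\xi$, by contraction.

**Step 1: Every accepted candidate is sound.** Fix $i$ and let $y_i=g_i+\gamma Pv_i$. We have $\|v_i\|_\infty\le\|u_i\|_\infty\le2H$ and $2/h\le2(m+1)n^2$. Thus $u_i\in\mathcal U$ and $v_i\in\mathcal V$. Also, $\|y_i\|_\infty\le1+2\gamma H=2H-1$.

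Apply (i) to both terms on the right of (1). This gives a difference quotient $\widetilde u$ with
$$\|\widetilde u-y_i\|_\infty\le4\xi/h\le4\kappa\le1.$$
In particular, $\widetilde u\in\mathcal U$. Acceptance and (5) now imply
$$\tfrac12\|u_i-y_i\|_\mu^2-\eta^2\le\Gamma+L_{g_i,v_i}(\widetilde u)-L_{g_i,v_i}(y_i)\le\Gamma+24\kappa^2+\eta^2.$$
Therefore
$$\|u_i-y_i\|^2_\mu\le8\eta^2+816\kappa^2\le(3\eta+29\kappa)^2.$$

Let $\pi$ be any greedy policy of $f$. At every state,
$$u_i(x,\pi(x))=\frac{f_{\min}(x)-f^i(x,\pi(x))}h\le v_i(x).$$
Apply Lemma C.2 with $\ell=g_i$, $q^k=u_i$ and $v^k=v_i$, and let $K\to\infty$. The sum in that lemma is nonpositive, so
$$J_i(\pi)\le U_i+H\sqrt\beta\,(3\eta+29\kappa).$$

**Step 2: Some accepted candidate is tight.** By Lemma C.3, there is an admissible $\lambda'$ with $\lambda^\top S(\lambda')\le W(\lambda)+5H\kappa$. Let $u_i^*$ and $v_i^*$ be the quotients formed from $Q^*_{\lambda'}$ and $Q^*_{\lambda'-he_i}$. They take values in $[0,H]$ and satisfy
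$$u_i^*=g_i+\gamma Pv_i^*,\qquad\mathbb E_\chi v_i^*=S_i(\lambda').$$

Use (ii) to choose $f$ and $f^i$ that approximate these optimal value functions. The resulting $u_i$ and $v_i$ are within $8H\xi/h=8\kappa\le1$ of $u^*_i$ and $v^*_i$. Thus $\|u_i\|_\infty\le2H$ and $\|u_i-y_i\|_\infty\le16\kappa$. By (5),
$$L_{g_i,v_i}(u_i)-\inf_{u\in\mathcal U}L_{g_i,v_i}(u)\le\tfrac32(16\kappa)^2+2\eta^2=\Gamma.$$

This candidate is therefore accepted, and it satisfies
$$\lambda^\top U\le W(\lambda)+5H\kappa+8\kappa\le W(\lambda)+13H\kappa.$$
The candidate returned by the algorithm has no larger value of $\lambda^\top U$, and it is sound by Step 1. ∎

## E. Additional Instantiations of the Meta-Algorithm

This appendix proves Theorem 4.3. Work on the event of Lemma C.1. Both subroutines run $K=\lceil H\log(2n)\rceil$ iterations, so $\gamma^K\le1/n$.

Following Scherrer and Lesner (2012), the returned policy uses the decision rule of iterate $K-t$ at time $t<K$. It acts arbitrarily afterwards. When a smallness condition below fails, the claimed $\epsilon$ exceeds $H$, for a suitable absolute constant, and any policy may be returned.

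### E.1 Paired FQI

Let $m=1$, $h=\max\{1/n,\sqrt{\xi/H}\}$ and $\rho=3\xi/h\le3\sqrt{H\xi}$. We may assume $h\le1/4$ and $\rho\le1/2$.

**Algorithm.** Write the input as $\lambda=(1-s,s)$. Choose $s_1<s_2$ in $[0,B/(B+1)]$ with $s_2-s_1=h$ and $s\in\{s_1,s_2\}$. Put $\lambda^j=(1-s_j,s_j)$ and
$$\mathcal P=\big\{q=(q_0,q_1):\ (\lambda^j)^\top q\in\mathrm F_{\lambda^j}\text{ for }j=1,2,\quad\|q_0\|_\infty,\|q_1\|_\infty\le2H\big\}.$$
For a pair $q$, define $v=(v_0,v_1)$ by the two linear equations
$$(\lambda^j)^\top v(x)=\min_a(\lambda^j)^\top q(x,a),\qquad j=1,2.$$
Start from any $q^0\in\mathcal P$, and compute
$$q^k\in\arg\min_{q\in\mathcal P}\ \sum_{i=0,1}L_{g_i,v_i^{k-1}}(q_i).$$
Return $U=\mathbb E_\chi v^K$ and the policy given by the following decision rule.

**Decision rule.** Fix $x$, and let $a_j$ minimize $(\lambda^j)^\top q(x,\cdot)$. Each action defines a line $s\mapsto(1-s)q_0(x,a)+sq_1(x,a)$. The line defined by $v(x)$ is the chord of their lower envelope between $s_1$ and $s_2$.

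The slope of this chord is at least the slope of $a_2$ and at most that of $a_1$. Evaluating the lines at $s=0$ and $s=1$ shows that $v_i(x)$ lies between $q_i(x,a_1)$ and $q_i(x,a_2)$. In particular, $q\in\mathcal P$ implies $q_i\in\mathcal U$ and $v_i\in\mathcal V$.

Randomize between $a_1$ and $a_2$ so that the mean slope equals the slope of the chord. The mean line is parallel to the chord. All slopes lie in $[-4H,4H]$, so at $s_1$ it exceeds the chord by at most $8Hh$. Hence
$$\mathbb E_a\,q_i(x,a)\le v_i(x)+8Hh,\qquad i=0,1.\tag{6}$$

**Single iteration error.** The backup $y=g+\gamma Pv$ satisfies
$$(\lambda^j)^\top y=\mathbb T_{\lambda^j}\big((\lambda^j)^\top q\big).$$
Approximate both right sides within $\xi$ in $\mathrm F_{\lambda^j}$, and solve for a pair $\widetilde q$. Then $\|\widetilde q_i-y_i\|_\infty\le\xi+2\xi/h\le\rho$.

If $q$ is bounded by $R$, then $\widetilde q$ is bounded by $1+\gamma R+\rho$. Thus $q\in\mathcal P$ implies $\widetilde q\in\mathcal P$. Iterating from any pair that meets the two membership conditions also shows that $\mathcal P$ is nonempty, because $(1+\rho)H<2H$.

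Let $y^k=g+\gamma Pv^{k-1}$. Comparing $q^k$ with $\widetilde q$ in (5) gives
$$\sum_i\|q_i^k-y_i^k\|_\mu^2\le6\rho^2+8\eta^2\le9(\rho+\eta)^2.$$

**Certification.** Apply Lemma C.2 to each $g_i$ and the returned policy, and use (6). This gives soundness with
$$\alpha=3H\sqrt\beta(\rho+\eta)+8H^2h+4H/n.$$
Next apply it to $\lambda^\top g$ and $\pi_\lambda$. Since $\lambda^\top q^k\ge\lambda^\top v^k$ pointwise, we get $\lambda^\top U\le W(\lambda)+\alpha$. Proposition 4.1 with $\sigma=\alpha$ proves Theorem 4.3(a). ∎

### E.2 Perturbed FQI

Let $\xi=0$. For a nonzero $\lambda'\in\Lambda$, run FQI over $\mathrm F$ with the cost $\ell=\lambda'^\top g/\lambda_0'$. That is, start from any $f^0\in\mathrm F$ and compute
$$f^k\in\arg\min_{f\in\mathrm F}L_{\ell,f^{k-1}_{\min}}(f).$$
Let $\widehat\pi_{\lambda'}$ use the greedy decision rules, and set $\widehat W(\lambda')=\lambda'_0\,\mathbb E_\chi f^K_{\min}$.

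By Lemma C.1(b), each residual has norm at most $\sqrt2B\eta$. After multiplication by $\lambda'_0\le2$, it is at most $3B\eta$. Applying Lemma C.2 to $\widehat\pi_{\lambda'}$ and to $\pi_{\lambda'}$ gives
$$|\lambda'^\top J(\widehat\pi_{\lambda'})-\widehat W(\lambda')|\le\epsilon_1,\qquad|W(\lambda')-\widehat W(\lambda')|\le\epsilon_1,$$
where $\epsilon_1=3BH\sqrt\beta\,\eta+6BH/n$.

**Algorithm.** Put $\kappa_1=((m+1)\epsilon_1/H)^{1/3}$, which we may assume is at most $1/4$. Draw $\lceil\log_2(T/\delta)\rceil$ fresh weights $\lambda'$ as in Lemma C.3, with $\kappa_1$ in place of $\kappa$. For each one, compute
$$U_i=\big(\widehat W(\lambda')-\widehat W(\lambda'-he_i)\big)/h.$$
Return the pair $(\widehat\pi_{\lambda'},U)$ with the smallest $\lambda^\top U$.

**Certification.** We have $|U_i-S_i(\lambda')|\le2\epsilon_1/h=2H\kappa_1$, so $|U_i|\le2H$. Also,
$$hJ_i(\widehat\pi_{\lambda'})\le\lambda'^\top J(\widehat\pi_{\lambda'})-W(\lambda'-he_i)\le hU_i+2\epsilon_1.$$
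This is soundness with $\alpha=2H\kappa_1$.

By Lemma C.3 and Markov's inequality, each draw satisfies $\lambda^\top S(\lambda')\le W(\lambda)+10H\kappa_1$ with probability at least $1/2$. Hence tightness with $\sigma=12H\kappa_1$ holds in all $T$ rounds, except with probability $\delta$. Proposition 4.1 proves Theorem 4.3(b). ∎

## F. Proofs of the Lower Bounds

### F.1 Construction

We hide a subset of the states, following Foster et al. (2022). There are four layers:

1. an initial state $x_0$;
2. middle states $1,\dots,N$;
3. three decision states, labeled $s\in\{-1,0,1\}$;
4. an absorbing state.

The actions are $0$ and $1$, and they never affect transitions. Fix $r,b\in[0,1/6]$. Costs vanish except at the decision states, where
$$g_0(s,a)=1-a(\tfrac12+rs),\qquad g_1(s,a)=a.$$

Let $\nu^\pm=(\frac13,\frac13,\frac13)\pm b(1,-2,1)$. An instance is specified by a sign and a set $I$ of $N/2$ middle states. States in $I$ move to the decision layer according to $\nu^+$, and the other middle states move according to $\nu^-$. The initial state moves uniformly into $I$ if the sign is $+$, and uniformly into its complement otherwise. Decision states move to the absorbing state.

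The distribution $\mu$ gives each layer mass $1/4$ and is uniform over the state-action pairs within a layer. Then $\beta(t)\le16$ for all $t$.

**The function class.** Write $\Delta v=v(-1)-2v(0)+v(1)$ for the second difference on the decision layer. Let $\mathrm F$ consist of the $[0,(1+B)H]$-valued functions that

- vanish at the absorbing state,
- are constant over the state-action pairs of each of the first two layers, and
- satisfy $|\Delta f_{\min}|\le r$.

This class lies in a vector space of dimension 8, so $d\le8$.

On the decision layer, $(\mathbb T_{(1,\theta)}f)_{\min}(s)=1+\min\{0,\theta-\frac12-rs\}$. Its second difference has absolute value at most $r$. At $x_0$ the backup is constant. On the middle layer it is within $\gamma br$ of the constant $\frac\gamma3\sum_sf_{\min}(s)$. So Assumption 2 holds with $\xi=br/2$.

**Indistinguishability.** Draw $I$ uniformly. Consider the dataset together with the middle state of one independent test trajectory. At most $n+1$ middle states appear.

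Condition on the half to which each of them belongs, and on all the data apart from the middle-state labels. A label repeats with probability at most $(n+1)^2/N$. Given that none repeats, the labels form a uniform tuple of distinct states, whatever the halves are. The law of the remaining observed data does not depend on the sign.

Under either sign, the joint law of the dataset and the test middle state is therefore within total variation distance $(n+1)^2/N$ of one common law.

### F.2 Proof of Theorem 5.1

Take $r=0$ and $b=1/6$, so that $\xi=0$. Every policy is then optimal for $g_0+g_1/2$.

(a) Let $\pi$ play action 1 only at the decision state $0$. Then $G(\pi)=\nu^\pm(0)/4$, which equals $0$ or $1/6$ according to the sign. By indistinguishability, the expected absolute error, averaged over instances, is at least $\frac1{12}(1-2(n+1)^2/N)$. This exceeds $1/13$ for large $N$.

(b) Choose an action $a$ that the policy takes with positive probability at the decision state $0$. The indicator of $(0,a)$ belongs to $\mathrm F$. On the middle layer, its evaluation backup is zero on $I$ and a fixed positive constant outside $I$. As $I$ varies, these functions shatter any $N/2$ middle states.

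(c) On the middle layer, the density ratio of any policy is supported on exactly those states that $x_0$ can reach. There are $\binom N{N/2}$ such sets. ∎

### F.3 Proof of Theorem 5.2

Take $b=r=\sqrt{2\xi}\le1/50$ and $\tau=1/12$. Always playing action 0 gives the Slater margin.

Let $q_s$ be the probability of playing action 1 at the decision state $s$. The rescaled values $\bar G=4G$ and $\bar C=4C$ are
$$\bar G^\pm(q)=\sum_s\nu^\pm(s)q_s,\qquad\bar C^\pm(q)=1-\tfrac12\bar G^\pm(q)-r(\tfrac13\pm r)(q_1-q_{-1}).$$
Spending the budget first at $s=1$ and then at $s=0$ shows that $4C^*\le\frac56-\frac r3+r^2$ under either sign.

**Step 1: No $q$ is good for both signs.** Put $\epsilon_0=r/50$. Suppose that, for both signs,
$$\bar C^\pm(q)\le\tfrac56-\tfrac r3+r^2+\epsilon_0,\qquad\bar G^\pm(q)\le\tfrac13+\epsilon_0.\tag{7}$$
The first inequality and $q_1-q_{-1}\le1$ imply $\bar G^\pm(q)\ge\frac13-4r^2-2\epsilon_0$. Since $\bar G^+-\bar G^-=2r\Delta q$, it follows that
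$$|\Delta q|\le\frac{3\epsilon_0+4r^2}{2r}\le0.07.$$

Now average (7) over the two signs. This gives
$$q_{-1}+q_0+q_1\le1+3\epsilon_0,\qquad\tfrac r3(1-q_1)\le r^2+\tfrac32\epsilon_0.$$
Thus $q_1\ge0.85$ and $q_0\le0.16$. So $\Delta q>0.5$, a contradiction.

**Step 2: Reduction from an arbitrary learner.** Let $q^\pm_s$ be the probability that the learned policy plays action 1 if the test trajectory arrives at $s$. This probability averages over $I$, the data, the test middle state and the learner's randomness.

Given the sign, the decision state is independent of all these variables. The learner's expected rescaled values are therefore $\bar C^\pm(q^\pm)$ and $\bar G^\pm(q^\pm)$. By indistinguishability, $q^+$ and $q^-$ are coordinatewise within $(n+1)^2/N$ of a common vector $q$.

By Step 1, $q$ violates one of the inequalities in (7). For one sign, the expected excess cost or the expected constraint violation is consequently at least $r/200-O(n^2/N)$. For large $N$ this exceeds $\sqrt\xi/200$. Since it is an average over $I$, some fixed instance attains the bound. ∎
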